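# Optimal Certified Robustness to Sparse Attacks in Gaussian Mixtures with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse adversary may overwrite any $k$ of the $d$ features of an input. For two Gaussian classes $\mathcal N(\pm\mu,\Sigma)$, Delgosha, Hassani and Pedarsani determined the asymptotically optimal robust risk when $\Sigma$ is diagonal. Their bounds do not match for general correlated features. We solve this asymptotic problem for every mean and every covariance. The answer is the ordinary Bayes risk of a Gaussian mixture with closer means: the adversary can remove from $\mu$ the mean of any $k$-sparse random vector whose fluctuations are sub-Gaussian with respect to $\Sigma$, and essentially nothing more. This holds in each dimension, up to an additive error $\eta$ in the risk and a factor $(k\log d/\eta)^{o(1)}$ in the budget. The risk is attained by a certified classifier built from two convex localization sets. The result extends to encoders whose latent distribution is only close to a Gaussian mixture. We also show that truncated linear classifiers, which are optimal for diagonal covariance, can fail against one corrupted feature when nearly $\sqrt d$ can be tolerated.

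## 1 Introduction

Gaussian mixtures are the basic model in which the best possible adversarial robustness can be computed. When two classes share a covariance and perturbations are bounded in a norm, an optimal adversary translates each class toward the other and an optimal classifier is linear [3, 8]. Sparse attacks behave differently. The $\ell_0$ ball is unbounded and nonconvex, and one corrupted feature defeats every nonconstant linear classifier.

Delgosha, Hassani and Pedarsani [6] set out to characterize the optimal $\ell_0$-robust risk as a function of $\mu$, $\Sigma$ and the budget. They succeeded for diagonal $\Sigma$, where both players can work one feature at a time. Correlations change the game for both. The defender can check features against one another, so the attacker must change groups of features in a mutually consistent way, and there are exponentially many overlapping groups. This leaves the following question.

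> *What is the optimal robust risk under sparse attacks when the features are arbitrarily correlated, and which classifier attains it?*

**Key idea.** Emmanouilidis et al. [10] obtain $\ell_2$ certificates by localizing Gaussian classes on convex sets. They then observe that a guarantee for a Gaussian mixture carries over to any distribution that is *approximately* that mixture. We put this observation in the hands of the attacker. If sparse edits make the data approximately a Gaussian mixture with closer means, every classifier inherits the Bayes risk of that mixture. We prove that this attack and convex localization are dual to each other: where no localization sets can be found, such an attack exists.

**Our approach.** A minimax argument shows that the only obstruction to convex localization is a sparse random vector $V$ with sub-Gaussian fluctuations. The main work is to turn $V$ into an attack. Subtracting $V$ from the data is not enough, because its higher moments may reveal the label. We split the law of $V$ into pieces that satisfy a Poincaré inequality after Gaussian smoothing. Within each piece, we combine a few copies of $V$ so that only their mean remains visible. We then repeat the construction on the means of the pieces.

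**Contributions.**

1. *The optimal risk for every covariance.* One quantity, the residual signal $\Delta(k)$, bounds the optimal risk from both sides (Theorems 3.2, 3.3 and 4.2).
2. *An asymptotically optimal certified classifier.* It selects the nearer of two convex sets in Hamming distance (Theorem 4.1).
3. *Approximate latent structure.* Both bounds transfer through suitable encoders (Theorem 5.1).
4. *Explicit cases.* We evaluate $\Delta$ under a restricted eigenvalue condition and show that truncation is not optimal in general (Theorems 6.1 and 6.2).

## 2 Preliminaries and Background

### 2.1 Setup & Preliminaries

Let $\mu\in\mathbb R^d$ and $\Sigma\succ0$. Under the distribution $\mathcal D$, the label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\Sigma)$. We write $\|v\|_0$ for the number of nonzero entries of $v$ and $|v|$ for its Euclidean norm. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Logarithms are natural, and non-integer budgets are rounded down.

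**Definition 2.1 (Robust risk).** For a Borel classifier $f:\mathbb R^d\to\{\pm1\}$, let
$$R_f(k)=\mathbb P\big(\exists x':\ \|x'-x\|_0\le k,\ f(x')\ne y\big),\qquad R^*(k)=\inf_fR_f(k).$$

The event is analytic, hence measurable. Without an adversary, $R^*(0)=\bar\Phi(|\Sigma^{-1/2}\mu|)$.

### 2.2 Prior Art & Closely Related Works

The closest work is [6]. Its classifier, FilTrun, belongs to the following family.

**Definition 2.2 (Truncated linear classifier).** Fix a set $F$ of features, weights $(w_i)_{i\in F}$ and an integer $0\le q<|F|/2$. Delete the $q$ largest and $q$ smallest products $w_ix_i$, and output the sign of the remaining sum. A zero sum receives a fixed label.

The upper and lower bounds of [6] apply to general $\Sigma$, and are shown to match asymptotically when $\Sigma$ is diagonal. The later optimality results [2, 7] also assume that features are independent given the label.

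Pal, Vidal and Sulam [15] show that a nearest-set classifier is robust to sparse attacks if the classes localize on sets far apart in Hamming distance. Our classifier has that form. What we add is a construction of the sets and a proof that no classifier does substantially better. The results of [10] concern $\ell_2$ attacks. That paper suggests pairing its pipeline with an existing $\ell_0$ classifier, but does not study the optimal $\ell_0$ risk. Appendix A credits the tools used in the proofs.

## 3 Necessary and Sufficient Conditions for the Existence of a Robust Classifier

Both conditions are expressed through the following quantity.

**Definition 3.1 (Residual signal).** An integrable random vector $V$ is *$k$-admissible* if $\|V\|_0\le k$ almost surely and
$$\mathbb E\,e^{\langle u,V-\mathbb EV\rangle}\le e^{u^\top\Sigma u/2}\qquad\text{for all }u\in\mathbb R^d.$$
The *residual signal* at budget $k$ is
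$$\Delta(k)=\inf\big\{\,|\Sigma^{-1/2}(\mu-\mathbb EV)|:\ V\text{ is }k\text{-admissible}\big\}.$$

The function $\Delta$ is nonincreasing, with $\Delta(0)=|\Sigma^{-1/2}\mu|$ and $\Delta(d)=0$. Replacing $V$ by its conditional expectation given its set of nonzero coordinates preserves its mean and, by Jensen's inequality, its admissibility. So the infimum is finite-dimensional, with one probability and one vector for each set of at most $k$ features.

Our main theorem says that a large residual signal is necessary for robustness.

**Theorem 3.2 (Necessary condition).** There is an absolute constant $C$ with the following property. Let $k\ge1$, $0<\eta\le\frac12$ and $\ell=\log\big(16k\log(d+1)/\eta\big)$. For an integer $\Lambda=\Lambda(k,d,\eta)\le\exp\big(C\sqrt{\ell\log\ell}\big)$ and all $\mu,\Sigma$,
$$R^*(\Lambda k)\ \ge\ \bar\Phi\big(\Delta(k)\big)-\eta .$$

The next theorem says that it is also sufficient.

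**Theorem 3.3 (Sufficient condition).** Let $k\ge1$, $0<\eta\le\frac12$ and $C_\eta=2\lceil32\log(3/\eta)\rceil$. If $\Delta(C_\eta k)>0$, there is a compact convex set $S\subset\mathbb R^d$ such that

1. $\mathbb P(yx\in S)\ge\Phi\big(\Delta(C_\eta k)\big)-\eta$;
2. $\|x-x'\|_0>2k$ for all $x\in S$ and $x'\in-S$.

Neither $\Lambda$ nor $C_\eta$ depends on the signal strength or on the condition number of $\Sigma$. The two theorems therefore cover nearly duplicated features and features tied by nearly exact linear relations.

## 4 A Provably Robust Classifier for $\ell_0$ Attacks

### 4.1 Certificate of Robustness

Take $S$ from Theorem 3.3 and define the margin
$$\operatorname{mar}(x)=\min_{s\in-S}\|x-s\|_0-\min_{s\in S}\|x-s\|_0 .$$
The classifier $f_{k,\eta}$ outputs $+1$ if $\operatorname{mar}(x)\ge0$ and $-1$ otherwise. If $\Delta(C_\eta k)=0$, we set $\operatorname{mar}\equiv0$.

**Theorem 4.1 (Robustness certificate).** We have $f_{k,\eta}(x')=f_{k,\eta}(x)$ whenever $\|x'-x\|_0<|\operatorname{mar}(x)|/2$. Moreover,
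$$R^*(k)\le R_{f_{k,\eta}}(k)\le\bar\Phi\big(\Delta(C_\eta k)\big)+\eta .$$

### 4.2 Asymptotic Optimality

Together, the two bounds determine the limiting risk at polynomial budgets.

**Theorem 4.2 (Optimal robust risk).** Let $(\mu_d,\Sigma_d)$ be any sequence of models, with residual signals $\Delta_d$. Suppose that $\Delta_d(d^a)\to\Delta_\infty(a)$ for all $a$ in an open subinterval of $(0,1)$. At every continuity point $a$ of $\Delta_\infty$,
$$\lim_{d\to\infty}R_d^*(d^a)=\bar\Phi\big(\Delta_\infty(a)\big).$$
The classifiers $f_{k,\eta}$ with $k=d^a$ and $\eta=1/\log d$ attain this limit.

The functions $a\mapsto\Delta_d(d^a)$ are monotone. By Helly's selection theorem, the convergence hypothesis always holds along a subsequence if we allow the value $+\infty$. The limit has at most countably many discontinuities.

## 5 Generalizing to Approximately Gaussian Latent Distributions

We now follow the encoder construction of [10]. Call a map $g$ *$\lambda$-Lipschitz* if $\|g(x)-g(x')\|_0\le\lambda\|x-x'\|_0$ for all $x,x'$, where $\lambda$ is a positive integer.

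**Theorem 5.1.** Let $(x,y)$ have any distribution, and measure robust risks under it. Let $g$ be a Borel $\lambda$-Lipschitz encoder into $\mathbb R^d$. Suppose the law $P$ of $(g(x),y)$ satisfies $\mathrm{KL}(P\|\mathcal D)\le\varepsilon$.

1. The classifier $f=f_{\lambda k,\eta}\circ g$ satisfies $R_f(k)\le\bar\Phi(\Delta(C_\eta\lambda k))+\eta+\sqrt{\varepsilon/2}$.
2. If $g$ is a bijection with a Borel $\lambda'$-Lipschitz inverse, every classifier $f$ satisfies $R_f(\lambda'\Lambda k)\ge\bar\Phi(\Delta(k))-\eta-\sqrt{\varepsilon/2}$.

Coordinatewise increasing bijections have $\lambda=\lambda'=1$, so the characterization also covers the corresponding Gaussian copula models.

## 6 Evaluation on Structured Covariances

For well-conditioned models, the residual signal is governed by a Lasso problem. Let
$$\Delta_{\ell_1}(b)=\min_{\|h\|_1\le b}|\Sigma^{-1/2}(\mu-h)|.$$
Rescaling individual features changes neither $R^*$ nor $\Delta$, so we may rescale before applying the next theorem.

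**Theorem 6.1.** Let $|\Sigma^{-1/2}\mu|\le1$, and let $k,\kappa$ be positive integers.

1. If $\Sigma^{-1}\preceq\kappa I$, then $\Delta(3\kappa k)\le\Delta_{\ell_1}(k)$.
2. If $v^\top\Sigma^{-1}v\ge|v|^2/\kappa$ for all $k$-sparse $v$, then $\Delta(k)\ge\Delta_{\ell_1}\big(3k\sqrt{\kappa\log(d+1)}\big)$.

The diagonal case has $\kappa=1$ after rescaling. The theorem also applies to the following one-factor model, on which the previously known classifiers fail.

**Theorem 6.2.** Let $d$ be even and $\Sigma=I+d^4\mathbf 1\mathbf 1^\top$. Let half the entries of $\mu$ equal $d^{-1/2}$ and the rest equal $-d^{-1/2}$. Then $R^*(k)\to\bar\Phi(1)$ whenever $k=o(\sqrt{d/\log d})$. In contrast, $R_f(1)\ge\frac12-o(1)$ uniformly over all truncated linear classifiers $f$.

## 7 Conclusion

We have determined the optimal $\ell_0$-robust risk of two Gaussian classes with any common covariance, up to a subpolynomial factor in the budget. At this resolution, an optimal attacker keeps the data approximately Gaussian while moving the means together. An optimal defender localizes each class on a convex set. The residual signal $\Delta$ gives the value of the game.

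# Supplemental Material

## A Additional Related Work

Optimal transport expresses the robust risk through couplings of the two classes [3], but leaves that transport problem to be solved. Mean estimation under coordinate-level corruption is studied in [14].

Theorem 3.2 is related to Talagrand's convexity problem. After scaling, a centered sub-Gaussian vector is a sum of three standard Gaussian vectors, and two do not suffice in general [12, 17]. An attack has only two available, namely the noise before and after the edit. We do not use the three-Gaussian theorem. Instead we use the fact that short linear combinations of sparse vectors remain sparse.

Several tools come from earlier work:

- The minimax argument with hyperbolic cosines in Appendix D adapts [5].
- Lemma C.2 uses the convex envelope method of [18] and its link to maximal correlation [1]. Measure decompositions with small entropy cost also appear in [9].
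- The expansion in Lemma C.4 follows the construction of Stein kernels from a Poincaré inequality [4, 11].
- Making Gaussian mixtures indistinguishable by matching moments is classical [13].

## B Limitations

**Loss in the budget.** We do not determine $R^*(k)$ exactly at a given finite budget. We do not know whether $\Lambda$ can be made polylogarithmic, as the loss is in the diagonal case [6].

**Computation.** The parameters are assumed known, and we do not claim that the classifier is efficient. An easily computed general formula should not be expected. If $\Sigma^{-1}=MA^\top A+I/M$ and $M$ is large, inequality (7) below shows that the least $k$ with $\Delta(k)\le1$ is the sparsity of the sparsest solution of $Av=A\mu$. Finding that sparsity is NP-hard.

## C Proof of Theorem 3.2

### C.1 Notation

In Appendices C and D we whiten the data. Put
$$\theta=\Sigma^{-1/2}\mu,\qquad T_n=\{\Sigma^{-1/2}v:\|v\|_0\le n\}.$$
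The classes become $\mathcal N(\pm\theta,I)$, and a budget of $n$ allows perturbations in $T_n$. The set $T_n$ is closed and invariant under scalar multiplication, and $T_n+T_{n'}\subseteq T_{n+n'}$. A $k$-admissible vector now takes values in $T_k$ and satisfies $\mathbb Ee^{\langle u,V-\mathbb EV\rangle}\le e^{|u|^2/2}$.

The letter $Z$ denotes a standard Gaussian vector independent of the other variables. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. The space $C_b^\infty$ consists of the bounded smooth functions with bounded derivatives of every order. Tensors carry the Hilbert–Schmidt norm $\|\cdot\|$.

A vector $c$ is **$(n,\tau,\delta)$-hidden** if there is a coupling of $G,G'\sim\mathcal N(0,\tau I)$ with
$$\mathbb P(c+G'-G\notin T_n)\le\delta .$$
A finitely supported law is **$r$-pure** if, for $V$ with this law and $Y=V+rZ$,
$$\operatorname{Var}\psi(Y)\le2r^2\,\mathbb E|\nabla\psi(Y)|^2\qquad\text{for all }\psi\in C_b^\infty .$$

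### C.2 Preparatory Lemmas

**Lemma C.1 (Rules for hiding).**

(a) If $c$ is $(n,\tau,\delta)$-hidden, then $tc$ is $(n,\tau',\delta)$-hidden for every real $t$ and every $\tau'\ge t^2\tau$.

(b) If $c_i$ is $(n_i,\tau,\delta_i)$-hidden for $1\le i\le J$, then $\sum c_i$ is $(\sum n_i,\tau,\sum\delta_i)$-hidden.

(c) Let $E$ be a finite set of $(n,\tau',\delta')$-hidden vectors. Suppose some coupling of $G,G'\sim\mathcal N(0,\tau I)$ has $\mathbb P(c+G'-G\notin E)\le\delta$. Then $c$ is $(n,\tau+\tau',\delta+\delta')$-hidden.

*Proof.* (a) Multiply the coupling by $t$, then add the same independent Gaussian vector to both members.

(b) Glue the couplings into a chain $G_0,\dots,G_J$ with $\mathbb P(c_i+G_i-G_{i-1}\notin T_{n_i})\le\delta_i$, and sum over $i$.

(c) Given $(G,G')$, draw $(W,W')$ from a coupling that hides $c+G'-G$. If this vector is not in $E$, use any fixed coupling of two $\mathcal N(0,\tau'I)$ vectors. The conditional law of $W$ is always $\mathcal N(0,\tau'I)$, so $W$ is independent of $(G,G')$. The same holds for $W'$. Hence $G+W$ and $G'+W'$ both have law $\mathcal N(0,(\tau+\tau')I)$, and they form the required coupling. ∎

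**Lemma C.2 (Decomposition into pure laws).** Let $V$ take finitely many values and let $r>0$. One can couple $V$ with a finite-valued variable $M$ so that every conditional law of $V$ given $M$ is $r$-pure and
$$I(M;V)\le\mathbb E|V-h|^2/r^2\qquad\text{for every }h\in\mathbb R^d.$$

*Proof.* Let $\nu$ be the law of $V$ and let $Y=V+rZ$. For a law $p$ on the atoms of $\nu$, set
$$F(p)=2I_p(V;Y)-H(p).$$
This function is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite representation $\nu=\sum_j\pi_jp_j$, with all $\pi_j>0$, minimizes $\sum_j\pi_jF(p_j)$. Let $M$ be the index $j$.

Comparison with the trivial representation gives
$$2I(V;Y\mid M)-H(V\mid M)\le2I(V;Y)-H(V).$$
Therefore
$$I(M;V)\le2I(V;Y)\le2\,\mathbb E\,\mathrm{KL}\big(\mathcal N(V,r^2I)\,\|\,\mathcal N(h,r^2I)\big)=\mathbb E|V-h|^2/r^2 .$$

Now fix $p=p_j$ and take expectations under $V\sim p$. Let $a(V)$ have mean zero, and put $p_\epsilon=(1+\epsilon a)p$. Splitting $p$ equally into $p_\epsilon$ and $p_{-\epsilon}$ cannot improve the representation. So the second derivative of $F(p_\epsilon)$ at $\epsilon=0$ is nonnegative.

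Passing from $p$ to $p_\epsilon$ multiplies the density of $Y$ by $1+\epsilon b$, where $b(Y)=\mathbb E[a(V)\mid Y]$ is bounded. Also, $I(V;Y)$ is the differential entropy of $Y$ minus a constant. The second derivative is therefore $\mathbb Ea(V)^2-2\mathbb Eb(Y)^2$.

Thus conditional expectation, from centered functions of $V$ to centered functions of $Y$, has squared $L^2$ operator norm at most $\frac12$. Its adjoint has the same norm. With the Gaussian Poincaré inequality, this gives
$$\operatorname{Var}\psi(Y)=\operatorname{Var}\mathbb E[\psi(Y)\mid V]+\mathbb E\operatorname{Var}(\psi(Y)\mid V)\le\tfrac12\operatorname{Var}\psi(Y)+r^2\,\mathbb E|\nabla\psi(Y)|^2 .$$
Hence $p$ is $r$-pure. ∎

The next lemma moves the sum of $m$ numbers while fixing their power sums of orders $2,\dots,m$.

**Lemma C.3.** For $m\ge2$ there is a $C^1$ path $\xi:[0,\frac1{4m^4}]\to[-1,1]^m$ along which
$$\sum_j\xi_j'=1,\qquad\sum_j\xi_j'\,\xi_j^{\,q}=0\quad(1\le q<m),\qquad\sum_j|\xi_j'|\le2m .$$

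*Proof.* Let $x_j=\cos\frac{(2j-1)\pi}{2m}$ be the Chebyshev nodes, and let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]$. We use two classical facts about polynomials $P$ of degree less than $m$ [16]. The Lebesgue constant of these nodes is at most $1+\frac2\pi\log m\le m$, so $\|P\|_\infty\le m\max_j|P(x_j)|$. Markov's inequality gives $\|P'\|_\infty\le m^2\|P\|_\infty$.

The box $Q=\{\xi:\max_j|\xi_j-x_j|\le\frac1{2m^3}\}$ lies in $[-1,1]^m$, since $1-|x_j|\ge2\sin^2\frac\pi{4m}\ge\frac1{2m^2}$. For $\xi\in Q$ the two facts give $\|P\|_\infty\le m\max_j|P(\xi_j)|+\frac12\|P\|_\infty$, and so
$$\|P\|_\infty\le2m\max_j|P(\xi_j)|.$$
It follows that the $\xi_j$ are distinct. It also follows that the interpolation weights $a_j(\xi)$, defined by $P(0)=\sum_ja_j(\xi)P(\xi_j)$, satisfy $\sum_j|a_j(\xi)|\le2m$. They are smooth near $Q$.

Solve $\xi_j'=a_j(\xi)$ starting from $\xi=x$. The solution stays in $Q$ up to time $\frac1{4m^4}$. Taking $P(x)=x^q$ for $0\le q<m$ gives the identities. ∎

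**Lemma C.4 (Only the mean is visible).** Let $V$ have an $r$-pure law, with $r\ge1$, mean $c$, and $\mathbb E|V-c|^2\le D^2$. Let $m\ge2$ and $|b|\le\frac1{16m^5}$. There are $\alpha,\beta\in[-1,1]^m$ such that, for independent copies $V_1,\dots,V_m$ of $V$,
$$d_{\rm TV}\Big(rZ+\sum_j\alpha_jV_j,\ \ rZ+bc+\sum_j\beta_jV_j\Big)\le D2^{-m}.$$

*Proof.* Dividing by $r$, we may assume $r=1$. Put $N=V-c$, $N_j=V_j-c$ and $Y=N+Z$.

Consider the path $t=4m^4b\,\xi$, with $\xi$ from Lemma C.3. Call its initial point $\beta$ and its final point $\alpha$. Along it, $|t_j|\le\frac1{4m}$. Its $\ell_1$ length is at most $1$, and $\sum\alpha_j-\sum\beta_j=b$.

Subtract $(\sum\alpha_j)c$ from both vectors in the statement. It then suffices to prove $|F(\alpha)-F(\beta)|\le D2^{-m}$, where
$$F(t)=\mathbb E\,\varphi\Big(Z+\sum_jt_jN_j\Big)$$
and $\varphi:\mathbb R^d\to[0,1]$ is an arbitrary Borel function.

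*Step 1: an expansion.* Let $\psi\in C_b^\infty$. Applying purity to every partial derivative of order $q$ gives
$$\mathbb E\|\nabla^q\psi(Y)\|^2\le\|\mathbb E\nabla^q\psi(Y)\|^2+2\,\mathbb E\|\nabla^{q+1}\psi(Y)\|^2.$$
By iteration,
$$\operatorname{Var}\psi(Y)\le2^m\Big(\sum_{q=1}^{m-1}\|\mathbb E\nabla^q\psi(Y)\|^2+\mathbb E\|\nabla^m\psi(Y)\|^2\Big).\tag{1}$$
The bracket is the squared Hilbert norm of
$$\mathcal J\psi=\big((\mathbb E\nabla^q\psi(Y))_{1\le q<m},\ \nabla^m\psi(Y)\big).$$

Let $N^{(i)}$ be the $i$-th coordinate of $N$, with variance $\sigma_i^2$. It is centered, so (1) gives $|\mathbb E[N^{(i)}\psi(Y)]|\le2^{m/2}\sigma_i\|\mathcal J\psi\|$. By the Riesz representation theorem, $\mathbb E[N^{(i)}\psi(Y)]$ is the inner product of $\mathcal J\psi$ with a fixed element of norm at most $2^{m/2}\sigma_i$. Call its first $m-1$ components $K_{i,q}$. These are deterministic tensors, and for every $\psi\in C_b^\infty$,
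$$\Big|\mathbb E[N^{(i)}\psi(Y)]-\sum_{q=1}^{m-1}\big\langle K_{i,q},\mathbb E\nabla^q\psi(Y)\big\rangle\Big|\le2^{m/2}\sigma_i\big(\mathbb E\|\nabla^m\psi(Y)\|^2\big)^{1/2}.\tag{2}$$

*Step 2: the gradient of $F$.* Put $u(x)=\mathbb E\varphi(x+Z)$ and $X_t=\sum_lt_lN_l$. Then $F(t)=\mathbb Eu(X_t)$ is smooth. Fix $t$ on the path and an index $j$, and define
$$g(x)=\mathbb E\,\varphi\Big(x+\sum_{l\ne j}t_lN_l+\sqrt{1-t_j^2}\,Z\Big),\qquad\psi_i(x)=(\partial_ig)(t_jx).$$
These functions lie in $C_b^\infty$. Since the Gaussian variances $t_j^2$ and $1-t_j^2$ add up to one,
$$\partial_jF(t)=\sum_i\mathbb E[N^{(i)}\psi_i(Y)],\qquad\mathbb E\nabla^q\psi_i(Y)=t_j^{\,q}\;\mathbb E\nabla^q\partial_iu(X_t).\tag{3}$$

The function $g$ is the convolution of a $[0,1]$-valued function with $\mathcal N(0,(1-t_j^2)I)$. Bessel's inequality for Hermite polynomials therefore gives $\|\nabla^qg\|^2\le q!\,(1-t_j^2)^{-q}$ everywhere. Using $|t_j|\le\frac1{4m}$ and $(m+1)!\le m^{2m}$, we obtain
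$$\sum_i\|\nabla^m\psi_i\|^2\le t_j^{2m}\,(m+1)!\,(1-t_j^2)^{-(m+1)}\le2\cdot16^{-m}.$$
Apply (2) to each $\psi_i$ and sum over $i$. By (3), Cauchy–Schwarz and $\sum_i\sigma_i^2\le D^2$,
$$\Big|\partial_jF(t)-\sum_{q=1}^{m-1}t_j^{\,q}A_q(t)\Big|\le2^{m/2}D\sqrt2\,4^{-m}\le D2^{-m},\tag{4}$$
where $A_q(t)=\sum_i\langle K_{i,q},\mathbb E\nabla^q\partial_iu(X_t)\rangle$.

*Step 3: cancellation.* The coefficients $A_q(t)$ do not depend on $j$, and $\sum_jt_j't_j^{\,q}=0$ along the path for $1\le q<m$. So (4) bounds the derivative of $F$ along the path by $D2^{-m}\sum_j|t_j'|$ in absolute value. Integrating finishes the proof. ∎

**Lemma C.5 (One round).** Let $V,c,r,D,m$ be as in Lemma C.4, and put $B=32m^6$. Suppose $tv$ is $(n,\tau,\delta)$-hidden for every atom $v$ of $V$ and every $|t|\le1$. Then, for every $|t|\le1$, the vector $tc$ is
$$\big(Bn,\ \tau+r^2,\ B(\delta+D2^{-m})\big)\text{-hidden}.$$

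*Proof.* Apply Lemma C.4 with $b=t/(16m^5)$. Couple the two sums maximally, and draw the summands of each from their conditional law given the sum. This yields $G,G'\sim\mathcal N(0,r^2I)$ and random atoms $V_j,V_j'$ such that
$$bc+G'-G=\sum_j\alpha_jV_j-\sum_j\beta_jV_j'$$
with probability at least $1-D2^{-m}$.

The right side takes finitely many values. Each is $(2mn,\tau,2m\delta)$-hidden by Lemma C.1(b). By Lemma C.1(c), the vector $bc$ is $(2mn,\tau+r^2,2m\delta+D2^{-m})$-hidden. Add $16m^5$ copies of it using Lemma C.1(b). ∎

### C.3 Proof of the Theorem

Let $V$ be $k$-admissible with mean $h$. We show that some vector within distance $\eta$ of $h$ is $(\Lambda k,1,\eta/2)$-hidden. By the remark after Definition 3.1, we may assume that $V$ takes at most $(d+1)^k$ values.

*Step 1: an entropy inequality.* Suppose a finitely supported $W\sim\nu$ satisfies
$$\mathbb E\,e^{\langle u,W-h\rangle}\le e^{\epsilon+|u|^2/2}\qquad\text{for all }u.\tag{5}$$
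Let $p$ be a law on its atoms, with mean $c$. The Gibbs variational inequality gives $\langle u,c-h\rangle\le\mathrm{KL}(p\|\nu)+\epsilon+|u|^2/2$. Taking $u=c-h$,
$$|c-h|^2\le2\,\mathrm{KL}(p\|\nu)+2\epsilon.\tag{6}$$
Apply this to $W=V$, with $\epsilon=0$ and $p$ a point mass. Averaging over the atoms gives
$$\mathbb E|V-h|^2\le2H(V)\le s:=2k\log(d+1).\tag{7}$$

*Step 2: truncation.* Put $D=4\sqrt s/\eta$ and $\epsilon=\eta^2/8$. By (7), the event $\{|V-h|\le D\}$ has probability at least $1-\eta^2/16\ge e^{-\epsilon}$. Let $W_0$ have the law of $V$ conditioned on this event. Then $W_0$ satisfies (5), and $\mathbb E|W_0-h|^2\le s$.

*Step 3: contraction toward $h$.* Note that $\ell=\log(8s/\eta)\ge3$. Set
$$r=e^{\sqrt{\ell\log\ell}}\ge2,\qquad L=\big\lceil2\sqrt{\ell/\log\ell}\,\big\rceil .$$
Given $W_i$, take $M_i$ from Lemma C.2 and define $W_{i+1}=\mathbb E[W_i\mid M_i]$. Every $W_i$ is finitely supported, lies within distance $D$ of $h$, and satisfies (5) by Jensen's inequality.

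Write $s_i=\mathbb E|W_i-h|^2$. Applying (6) to the conditional laws of $W_i$ given $M_i$ and averaging,
$$s_{i+1}\le2I(M_i;W_i)+2\epsilon\le2s_i/r^2+2\epsilon\le s_i/r+2\epsilon .$$
Since $r^L\ge e^{2\ell}\ge2s/\eta^2$, it follows that $s_L\le sr^{-L}+4\epsilon\le\eta^2$. Hence some atom $c$ of $W_L$ has $|c-h|\le\eta$.

*Step 4: hiding $c$.* Multiples of the atoms of $W_0$ lie in $T_k$, so they are $(k,0,0)$-hidden. Each atom of $W_{i+1}$ is the mean of an $r$-pure law on the atoms of $W_i$. That law has total variance at most $D^2$, because it is supported within distance $D$ of $h$.

For any $m\ge2$, induction with Lemma C.5 therefore shows that $c$ is
$$\big(B^Lk,\ Lr^2,\ 2B^LD2^{-m}\big)\text{-hidden}.$$
Let $J=\lceil r\sqrt L\,\rceil$ and $\Lambda=JB^L$. Apply Lemma C.1(a) to $c/J$, then add $J$ copies by Lemma C.1(b). This shows that $c$ is $(\Lambda k,\,1,\,2\Lambda D2^{-m})$-hidden.

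Take $m=\lceil C_0\ell\rceil$ with $C_0\ge1$. For an absolute constant $C_1$,
$$\log\Lambda\le\log(2r\sqrt L)+L\log(32m^6)\le C_1(1+\log C_0)\sqrt{\ell\log\ell}.$$
As $\sqrt{\ell\log\ell}\le\ell$, a sufficiently large absolute $C_0$ ensures $2^m\ge\Lambda e^{2\ell}$. Since $D\le e^\ell$, we get $2\Lambda D2^{-m}\le2e^{-\ell}\le\eta/2$. The integer $\Lambda$ has the stated size and depends only on $k,d,\eta$.

*Step 5: the attack.* Let $(G,G')$ be the coupling that hides $c$, independent of $y$. Put
$$x=y(\theta+G'),\qquad\tilde x=y(\theta-c+G).$$
Then $(x,y)$ follows the data distribution, while $(\tilde x,y)$ follows the Gaussian mixture with means $\pm(\theta-c)$. The difference $x-\tilde x=y(c+G'-G)$ lies in $T_{\Lambda k}$ with probability at least $1-\eta/2$. So every classifier $f$ satisfies
$$R_f(\Lambda k)\ge\mathbb P(f(\tilde x)\ne y)-\frac\eta2\ge\bar\Phi(|\theta-c|)-\frac\eta2\ge\bar\Phi(|\theta-h|)-\eta .$$
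The last step uses $|c-h|\le\eta$ and $\Phi'\le\frac12$. Taking the supremum over admissible $V$ proves the theorem. ∎

## D Proof of Theorem 3.3

Write $\Delta=\Delta(C_\eta k)>0$, $A=2/\eta$, $b=\log(3/\eta)$ and $U=\theta-T_{2k}$. Define
$$\psi_u(z)=e^{-|u|^2/2}\cosh\langle u,z\rangle .$$
Call a probability law *light* if every $\psi_u$ has expectation at most $A$ under it. Light laws form a convex set.

*Step 1: light laws are sub-Gaussian.* Let $W$ have a light law, and let $\zeta$ be its inner product with a unit vector. For an independent standard normal $g$,
$$\mathbb Ee^{\zeta^2/4}=\mathbb E\cosh(g\zeta/\sqrt2)\le A\,\mathbb Ee^{g^2/4}=\sqrt2A\le e^b .$$
Since $b\ge1$, Jensen's inequality gives $\mathbb Ee^{\zeta^2/(4b)}\le e$. Hence $\mathbb E\zeta^{2j}\le2\,j!\,(4b)^j$ for $j\ge1$. As $(2j)!\ge2(j!)^2$, summing the series gives $\mathbb E\cosh(t\zeta)\le e^{4bt^2}$.

With $W'$ an independent copy of $W$, convexity now yields
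$$\mathbb Ee^{\langle u,W-\mathbb EW\rangle}\le\mathbb E\cosh\langle u,W-W'\rangle\le\mathbb E\cosh\langle2u,W\rangle\le e^{16b|u|^2}.$$

*Step 2: a separating direction.* Suppose also that $W\in U$ almost surely. By Step 1, the average of $\lceil32b\rceil$ independent copies of $\theta-W$ is $C_\eta k$-admissible. Its mean is $\theta-\mathbb EW$, so $|\mathbb EW|\ge\Delta$.

The means of light laws on $U$ thus form a convex set that misses the open ball of radius $\Delta$. So there is a unit vector $w$ with $\langle w,\mathbb EW\rangle\ge\Delta$ for all of them. If $U$ carries no light law, take any unit vector.

*Step 3: a convex localization set.* Choose $D$ with $\mathbb P(|Z|>D)\le\eta/4$. By Step 2, the compact set
$$U_0=\{z\in U:\ |z|\le D,\ \langle w,z\rangle\le\Delta-\eta/2\}$$
carries no light law. We claim that some finite convex combination $\Psi$ of the functions $\psi_u$ exceeds $A$ everywhere on $U_0$. If $U_0$ is empty, take $\Psi=\psi_0$.

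Otherwise, the open sets $\{P:\int\psi_u\,dP>A\}$ cover the weakly compact space of laws on $U_0$. Take a finite subcover, indexed by $u_1,\dots,u_J$. The vectors $(\int\psi_{u_j}dP)_{j\le J}$ form a compact convex set disjoint from $(-\infty,A]^J$. A strictly separating functional has nonnegative coefficients. Normalizing them to sum to one gives $\Psi$.

The set $K=\{z:\Psi(z)\le A,\ |z|\le D\}$ is compact, convex, symmetric and disjoint from $U_0$. Since $\mathbb E\Psi(Z)=1$, Markov's inequality gives $\mathbb P(Z\notin K)\le\eta/2+\eta/4$. Define
$$S=\theta+\{z\in K:\ \langle w,z\rangle\ge-\Delta+\eta/2\}.$$
Then
$$\mathbb P(\theta+Z\in S)\ge\Phi(\Delta-\eta/2)-3\eta/4\ge\Phi(\Delta)-\eta,$$
which is the first assertion.

For the second, suppose that $\theta+z\in S$ and $-(\theta+z')\in-S$ differ by an element of $T_{2k}$. Then $\theta+(z+z')/2\in T_{2k}$, so $\bar z=-(z+z')/2$ lies in $U$. It also lies in $K$ and satisfies $\langle w,\bar z\rangle\le\Delta-\eta/2$. Thus $\bar z\in K\cap U_0$, a contradiction. Multiplying $S$ by $\Sigma^{1/2}$ returns to the original coordinates. ∎

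## E Proofs of Theorems 4.1, 4.2 and 5.1

*Proof of Theorem 4.1.* If $\Delta(C_\eta k)=0$, the classifier is constant and has risk $\frac12=\bar\Phi(0)$.

Otherwise, the Hamming distances to the compact sets $\pm S$ have closed sublevel sets, so the classifier is Borel. The triangle inequality gives
$$|\operatorname{mar}(x)-\operatorname{mar}(x')|\le2\|x-x'\|_0,$$
which proves the certificate. If $yx\in S$, then $y\operatorname{mar}(x)>2k$ by Theorem 3.3. Such a point is classified correctly and certified at budget $k$. The first part of Theorem 3.3 now bounds the risk. ∎

*Proof of Theorem 4.2.* For $\eta=1/\log d$ and $k\le d$, both $\Lambda$ and $C_\eta$ are $d^{o(1)}$. Fix a small $\epsilon>0$, and let $f=f_{d^a,\eta}$. For large $d$, Theorems 3.2 and 4.1 and monotonicity give
$$\bar\Phi\big(\Delta_d(d^{a-\epsilon})\big)-\eta\le R_d^*(d^a)\le R_f(d^a)\le\bar\Phi\big(\Delta_d(d^{a+\epsilon})\big)+\eta .$$
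Let $d\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 5.1.* As in [10], Pinsker's inequality shows that the robust risks of any latent classifier under $P$ and under $\mathcal D$ differ by at most $\sqrt{\varepsilon/2}$.

An input attack of budget $k$ induces a latent attack of budget $\lambda k$. Part 1 then follows from Theorem 4.1. For part 2, a successful latent attack of budget $\Lambda k$ on $f\circ g^{-1}$ pulls back to a successful input attack of budget $\lambda'\Lambda k$ on $f$. Apply Theorem 3.2. ∎

## F Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* (1) Let $\|h\|_1\le k$. Set $V_i=h_i$ wherever $|h_i|>1$. By repeated merging, partition the other coordinates into groups of $\ell_1$ mass at most $1$, with at most one group of mass at most $\frac12$. The number of groups plus the number of large coordinates is at most $2k+1\le3k$.

Independently in each group, select at most one coordinate, choosing $i$ with probability $|h_i|$. Set $V_i=\operatorname{sign}h_i$ at the selected coordinate and zero on the rest of the group. Then $V$ is $3k$-sparse with mean $h$.

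Hoeffding's lemma in each group, together with $\Sigma\succeq I/\kappa$, gives
$$\mathbb Ee^{\langle u,V-h\rangle}\le e^{|u|^2/2}\le e^{\kappa u^\top\Sigma u/2}.$$
The average of $\kappa$ independent copies of $V$ is therefore $3\kappa k$-admissible with mean $h$.

(2) Since $\Delta(k)\le\Delta(0)\le1$, it suffices to consider admissible $V$ whose mean $h$ satisfies $|\Sigma^{-1/2}h|\le2$. After the reduction following Definition 3.1, inequality (7) gives
$$\mathbb E|\Sigma^{-1/2}V|^2\le4+2k\log(d+1)\le9k\log(d+1).$$
Since $V$ is $k$-sparse, $\|h\|_1\le\sqrt k\,\mathbb E|V|\le3k\sqrt{\kappa\log(d+1)}$. ∎

*Proof of Theorem 6.2.* We have $\Sigma^{-1}\mu=\mu$ and $\Sigma^{-1}\succeq I-\mathbf 1\mathbf 1^\top/d$. So Theorem 6.1(2) applies with $\kappa=2$ at all budgets up to $d/2$. By Cauchy–Schwarz,
$$|\Sigma^{-1/2}(\mu-h)|\ge\langle\mu,\mu-h\rangle\ge1-\|h\|_1/\sqrt d .$$
Thus $\Delta(C_\eta k)\to1$ for each fixed $\eta$. Theorem 4.1 and $R^*(k)\ge R^*(0)=\bar\Phi(1)$ give the first claim.

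For the second, write $x=y\mu+Z+d^2g\mathbf 1$ with $g$ an independent standard normal. Put $\epsilon=\frac1{20d}$. The event $E=\{1+\|Z\|_\infty\le\epsilon d^2|g|\}$ is independent of $y$ and has probability $1-o(1)$. On $E$ we have $x_i=d^2g(1+\epsilon_i)$ with $|\epsilon_i|\le\epsilon$.

The truncated sum then equals $d^2g$ times the truncated sum $\sigma$ of the numbers $w_i(1+\epsilon_i)$. The maps $w\mapsto w\pm\epsilon|w|$ are increasing. So the $j$-th largest of these numbers is within $\epsilon|w_{(j)}|$ of the $j$-th largest weight $w_{(j)}$.

Delete the $q$ largest and $q$ smallest weights. Let $s$ be the sum of those remaining and $a$ their largest absolute value. Then $|\sigma-s|\le a/20$ on $E$.

- If $a=0$ or $|s|\ge a/4$, the prediction on $E$ does not depend on $y$. The risk is then at least $\mathbb P(E)/2$.
- Otherwise the remaining weights have both signs, so their range is at least $a$. The smallest and largest retained numbers are nonzero, and hence belong to features of nonzero weight. Changing one feature replaces either of them by the other. This moves $\sigma$ by at least $a-2\epsilon a\ge0.9a$ in either chosen direction, while $|\sigma|\le0.3a$. So the adversary can force either label on $E$.

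In both cases $R_f(1)\ge\mathbb P(E)/2=\frac12-o(1)$. ∎
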